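# Exact Convergence Rates of the Neural Collapse Metrics with Unconstrained Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In experiments on the unconstrained feature model, the variability metric $\mathcal{NC}_1$ decays much faster than the other neural collapse (NC) metrics. We ask whether variability really collapses first. To answer this, we compute the exact asymptotic rates of the three NC metrics, the within-class variance, and the optimality gap, for gradient descent with a small constant step size and almost every initial point in a sublevel set. The results cover the mean squared error (MSE) and cross-entropy (CE) losses. They assume $K\ge4$ balanced classes ($K\ge 3$ for MSE), feature dimension $d\ge K$, and penalties $\lambda_W\ge\lambda_H$ that give a nonzero minimizer, with one value of $\lambda_W\lambda_H$ excluded for CE. Under weak regularization, the within-class standard deviation decays no faster than either of the other two metrics. The metric $\mathcal{NC}_1$ hides this: for MSE, and for CE with equal penalties, it decays approximately like the *cube* of the within-class variance. We also treat a weakly regularized deep linear MSE model. Along generic trajectories that reach a global minimizer, the rate of the variance grows over the first three layers and then saturates, while $\mathcal{NC}_1$ has the same rate at every layer.

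## 1. Introduction

*Neural collapse* [12] describes the last layer of a trained classifier by three properties: (i) the features of each class merge into their mean; (ii) the class means form a simplex equiangular tight frame; (iii) the classifiers align with the class means. Each property is monitored by its own metric, and it is tempting to read the order in which the properties emerge from the slopes of these metrics. This work examines that reading.

**NC metrics under the unconstrained feature model.** Consider $K$ classes with $n$ samples each, and let $N=nK$. The unconstrained feature model [11] treats the classifier $W\in\mathbb R^{d\times K}$ and the features $H=[H_1,\dots,H_n]$, $H_i=[h_{1,i},\dots,h_{K,i}]$, as free variables. With $Y=\mathbf 1_n^T\otimes I_K$, Wang et al. [16] studied the objectives

$$F(W,H,b)=\frac1{2N}\|W^TH+b\mathbf 1_N^T-Y\|^2+\frac{\lambda_W}2\|W\|^2+\frac{\lambda_H}2\|H\|^2,\tag{1}$$

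$$F(W,H)=-\frac1N\sum_{k,i}\log\frac{\exp(w_k^Th_{k,i})}{\sum_j\exp(w_j^Th_{k,i})}+\frac{\lambda_W}2\|W\|^2+\frac{\lambda_H}2\|H\|^2,\tag{2}$$

where $\|\cdot\|$ is the Frobenius norm. Let $\Sigma_W,\Sigma_B$ be the within-class and between-class covariances, $\bar H$ the matrix of centered class means, and $P=I_K-\mathbf 1\mathbf 1^T/K$. The standard metrics [12, 16, 21] are

$$\mathcal{NC}_1=\frac{\operatorname{tr}(\Sigma_W\Sigma_B^\dagger)}K,\quad \mathcal{NC}_2=\Big\|\frac{W^TW}{\|W^TW\|}-\frac P{\sqrt{K-1}}\Big\|,\quad \mathcal{NC}_3=\Big\|\frac{W^T\bar H}{\|W^T\bar H\|}-\frac P{\sqrt{K-1}}\Big\|.$$

Wang et al. used an error bound to obtain linear convergence for (1), and for (2) with $K=2$. They observed numerically that $\mathcal{NC}_1$ is by far the fastest of the three metrics, and they left the analysis of the metrics open.

**Earlier work on the speed of collapse.** Han et al. [7] analyzed a renormalized flow in which the classifier is always optimal. Tirer et al. [15] removed the renormalization and proved $\operatorname{tr}\Sigma_W=O(e^{-2\lambda_Ht})$ along that flow. Jacot et al. [9] and Sakamoto and Sato [14] gave upper bounds on the within-class variance in networks trained with weight decay. Other convergence results include [4, 19] for linear networks and [6] for the unregularized CE loss with a structured initialization. Xu and Liu [17] showed that variability orthogonal to the class means need not affect the data loss, and that it can grow in practice. To our knowledge, the exact rates of the three metrics have not been determined.

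**Exact rates from normal forms.** An error bound controls the slowest mode of the iterates, and near a nondegenerate minimizer generic trajectories align with that mode [2]. A metric that does not see this mode can have a different rate, set by nonlinear interactions. We capture such rates with the Poincaré–Dulac theorem; see [13, Appendix].

**Fact 1** *Let $\Phi$ be holomorphic near a fixed point, where its derivative has eigenvalues $\rho_j$ with $0<|\rho_j|<1$. Then $\Phi$ is locally biholomorphically conjugate to a triangular polynomial map $y_j\mapsto\rho_jy_j+p_j(y_1,\dots,y_{j-1})$ with $p_j(0)=0$.*

**Contributions of this work.** Under the assumptions of Section 2, Theorems 1 and 2 give the exact generic rates of the three metrics, the variance, and the optimality gap. They show that $\mathcal{NC}_1$ is more than twice as fast as $\mathcal{NC}_2$ and $\mathcal{NC}_3$, which confirms the observation in [16]. Under weak regularization, however, no property of NC is attained more slowly than variability collapse itself (Corollary 3). Theorem 4 gives the layerwise rates near the global minimizers of a deep linear MSE model with small weight decay.

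## 2. Main Results

We study gradient descent $x^{t+1}=x^t-\eta\nabla F(x^t)$, and we write $F^*$ for the optimal value. For a sequence $u^t$, define

$$\operatorname{rate}(u)=\liminf_{t\to\infty}-\tfrac1t\log\|u^t\|.$$

The rate is *exact* if the limit exists. Put

$$e(\kappa)=-\log(1-\eta\kappa)=\eta\kappa+O(\eta^2),\qquad e_H=e(\lambda_H).$$

A statement holds *generically* if, for every $F_0>F^*$, there is $\eta_0>0$ such that for every $\eta\in(0,\eta_0]$ it holds for Lebesgue-almost every $x^0$ with $F(x^0)<F_0$.

For Problems (1) and (2), we assume throughout that

$$n\ge2,\qquad d\ge K,\qquad\lambda_W\ge\lambda_H>0,\qquad\tau:=K\sqrt{n\lambda_W\lambda_H}<1.\tag{3}$$

This includes equal penalties and the choice $\lambda_W=n\lambda_H$ of [16]. The condition $\tau<1$ says that the optimal $W,H$ are nonzero. Let $g=\sqrt{\lambda_W\lambda_H}$, and define

$$\chi=\frac1\tau-1\ \text{ for (1)},\qquad\chi=\frac1K\log\Big(\frac K\tau-K+1\Big)\ \text{ for (2)}.$$

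The number $\chi$ compares the curvature of the loss with the penalty, and it tends to infinity as the regularization vanishes. Let $\sigma$ be the least eigenvalue of

$$Q=\begin{bmatrix}(1+\chi)\lambda_W&(\chi-1)g\\(\chi-1)g&(1+\chi)\lambda_H\end{bmatrix}.$$

All proofs are in the Appendix.

### 2.1. Mean Squared Error Loss

Let $\nu$ be the smaller root of $\kappa^2-\big(1+(1+\chi)\lambda_H\big)\kappa+\lambda_H=0$. This polynomial is negative at $\lambda_H$, and $(1+\chi)\lambda_H\le1/(K\sqrt n)$. Hence

$$\Big(1-\frac1{K\sqrt n}\Big)\lambda_H<\nu<\lambda_H.\tag{4}$$

**Theorem 1** *Suppose that (3) holds and $K\ge3$. Generically, gradient descent on Problem (1) converges to a global minimizer, with the exact rates*

$$\begin{aligned}\operatorname{rate}(F-F^*)&=2\min\{e(\sigma),e(\nu)\},\\ \operatorname{rate}(\operatorname{tr}\Sigma_W)&=2e_H,\\ \operatorname{rate}(\mathcal{NC}_1)&=2\min\{e((1+\chi)\lambda_H),\ 2e_H+e(\nu)\},\\ \operatorname{rate}(\mathcal{NC}_2)=\operatorname{rate}(\mathcal{NC}_3)&=\min\{e(\sigma),\ 2e(\nu)\}.\end{aligned}$$

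The eigenvalue $\nu$ belongs to a shift of all features that the bias nearly cancels. None of the three metrics sees this shift to first order. Under weak regularization it nevertheless enters all three rates, through nonlinear terms.

### 2.2. Cross-Entropy Loss

Let $\theta$ be the least eigenvalue of the $3\times3$ matrix

$$\widetilde Q=\begin{bmatrix}Q&0\\0&(1+\chi)\lambda_H\end{bmatrix}+\chi(1-\tau)\,\zeta\zeta^T,\qquad\zeta=\big(\sqrt{(K-2)\lambda_W},\sqrt{(K-2)\lambda_H},\sqrt{\lambda_H}\big)^T.$$

**Theorem 2** *Suppose that (3) holds, $K\ge4$, and $\chi\ne1$. Generically, gradient descent on Problem (2) converges to a global minimizer, with the exact rates*

$$\begin{aligned}\operatorname{rate}(F-F^*)&=2\min\{e(\sigma),e_H\},\\ \operatorname{rate}(\operatorname{tr}\Sigma_W)&=2e_H,\\ \operatorname{rate}(\mathcal{NC}_1)&=2\min\{e((1+\chi)\lambda_H),\ e_H+e(\lambda_W+\lambda_H),\ 2e_H+e(\theta)\},\\ \operatorname{rate}(\mathcal{NC}_2)=\operatorname{rate}(\mathcal{NC}_3)&=\min\{e(\sigma),\ e(\lambda_W)\}.\end{aligned}$$

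We can now answer our question. The metrics $\mathcal{NC}_2$ and $\mathcal{NC}_3$ are norms, while $\mathcal{NC}_1$ and $\operatorname{tr}\Sigma_W$ are squared norms, so a fair comparison takes square roots.

**Corollary 3** *Under the assumptions of Theorem 1 or Theorem 2, the following hold generically.*

*(i) The rate of $\sqrt{\mathcal{NC}_1}$ is strictly larger than the rates of $\mathcal{NC}_2$, $\mathcal{NC}_3$, and $\sqrt{\operatorname{tr}\Sigma_W}$.*

*(ii) If $\chi>1$, the rate of $\sqrt{\operatorname{tr}\Sigma_W}$ is at most that of $\mathcal{NC}_2$ and $\mathcal{NC}_3$. Equality holds only for Problem (2) with $\lambda_W=\lambda_H$.*

*(iii) Let $\chi\ge2$. Then $\log\mathcal{NC}_1/\log\operatorname{tr}\Sigma_W$ converges. For Problem (1), the limit lies in $\big(3-\frac1{K\sqrt n},3\big)$. For Problem (2) with $\lambda_W=\lambda_H=\lambda$, the limit is $1+e(2\lambda)/e(\lambda)=3+O(\eta\lambda)$.*

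The following heuristic, which the proofs do not use, explains the cube. Take gradient flow with equal penalties $\lambda$. The within-class residual $R$ is eventually almost orthogonal to the classifiers, so only weight decay shrinks it, like $e^{-\lambda t}$. The metric $\mathcal{NC}_1$ sees only $M^TR$, where $M$ holds the *current* centered class means. By the balancedness identity (see, e.g., [9]), $\Delta=WW^T-HH^T$ decays like $e^{-2\lambda t}$. If we neglect $W^TR$ and the global mean, then $W^T\Delta R=-(W^TM)M^TR$. So $M^TR$ has size $e^{-3\lambda t}$.

### 2.3. Deep Linear Networks

Variability is known to decrease from layer to layer in trained networks [8, 18]. To see whether its rate in training time also improves with depth, consider

$$F(W_1,\dots,W_L)=\frac1{2N}\|W_L\cdots W_1-Y\|^2+\frac\lambda2\sum_{l=1}^L\|W_l\|^2,\tag{5}$$

where $W_1\in\mathbb R^{d\times N}$, $W_L\in\mathbb R^{K\times d}$, and the other factors are $d\times d$. A superscript $(l)$ refers to the features $W_l\cdots W_1$.

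**Theorem 4** *Let $L,n\ge2$ and $d>K\ge2$, and let $\lambda>0$ be sufficiently small. Generically, if gradient descent on Problem (5) converges to a global minimizer, then for $1\le l<L$ it has the exact rates*

$$\operatorname{rate}\big(\operatorname{tr}\Sigma_W^{(l)}\big)=2\min\{l\,e(\lambda),\ e(\lambda)+e(2\lambda)\},\qquad\operatorname{rate}\big(\mathcal{NC}_1^{(l)}\big)=2\big(e(\lambda)+e(2\lambda)\big).$$

To first order in $\eta$, and in units of $\eta\lambda$, the variance has rates $2,4,6,6,6,\dots$ across the layers. The metric $\mathcal{NC}_1$ has rate $6$ at every layer.

## 3. Numerical Values

We evaluate the formulas at the parameters of [16, Figure 3]: $K=n=10$, $\lambda_W=5\times10^{-4}$, and $\lambda_H=5\times10^{-5}$. The table lists the rates in units of $\eta\lambda_H$ as $\eta\to0$.

| Loss | $\chi$ | $F-F^*$ | $\operatorname{tr}\Sigma_W$ | $\mathcal{NC}_1$ | $\mathcal{NC}_2,\mathcal{NC}_3$ |
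|---|---|---|---|---|---|
| MSE | 199 | 1.98 | 2 | 5.98 | 1.98 |
| CE | 0.76 | 2 | 2 | 3.52 | 1.72 |

These values come from the theorems, not from simulations. They agree with the ordering reported in [16]. The comparison is only qualitative, because that experiment used a line search.

## 4. Conclusions

Under the stated assumptions, we determined the exact generic rates of the NC metrics. A steep $\mathcal{NC}_1$ curve does not show that variability collapses first, since under weak regularization the variance is the slowest part of the collapse or is tied for slowest. Our results are asymptotic and do not bound the time at which these rates take over. Variable step sizes, the case $\lambda_W<\lambda_H$, and nonlinear networks remain open.

## Appendix

A superscript $+$ denotes the next iterate, and $T$ is the gradient descent map. We have $e(\kappa+\kappa')\ge e(\kappa)+e(\kappa')$. For small $\eta$, a strict inequality between sums of eigenvalues passes to the corresponding sums of values of $e$.

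### A. Generic Rates

If a matrix $B$ has spectral radius at most $\exp(-\alpha)$, a norm adapted to $B$ shows that

$$u^{t+1}=Bu^t+o(\|u^t\|)+f^t\quad\Longrightarrow\quad\operatorname{rate}(u)\ge\min\{\alpha,\operatorname{rate}(f)\}.\tag{6}$$

The next lemma supplies the bounds in the other direction.

**Lemma 5** *Let $\Phi$ be real-analytic near a fixed point $s^*$, and let the spectrum of $D\Phi(s^*)$ lie in $(0,1)$. Let $\varphi$ be analytic near $s^*$, let $\psi$ be analytic near $x^*$ with $\psi(x^*)=s^*$, and put $f_t=\varphi\circ\Phi^t\circ\psi$. There are $\alpha\in[0,\infty]$ and a ball around $x^*$ on which $f_t(x)$ has rate at least $\alpha$ for every $x$, and exact rate $\alpha$ for almost every $x$. For each $j$, the sequence $D^jf_t(x^*)$ has rate at least $\alpha$.*

*Proof.* Use the coordinates of Fact 1. By induction on $j$, the coordinate $y_j^t$ is a finite sum of terms $p(y^0)t^k\rho^t$, where $p$ is a polynomial and $\rho$ is a product of eigenvalues. These products are positive and accumulate only at $0$. Let $\epsilon\in(0,1)$ not be such a product. Truncating the Taylor series of $\varphi$ at a high order gives

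$$f_t(x)=\sum_{\rho>\epsilon,\;k}c_{\rho,k}(x)\,t^k\rho^t+O(\epsilon^t),$$

uniformly on a fixed complex ball. The sum is finite, and the coefficients are holomorphic and independent of $\epsilon$.

Take the lexicographically largest $(\rho,k)$ with $c_{\rho,k}\not\equiv0$, and set $\alpha=-\log\rho$. Set $\alpha=\infty$ if there is none. The real zeros of $c_{\rho,k}$ form a null set, which proves the claims on $f_t(x)$. Cauchy's estimates give the claim on derivatives. ∎

### B. The Gram Dynamics of Problems (1) and (2)

Let $G\in\mathbb R^{K\times N}$ be the gradient of the data term with respect to the logits. Put

$$\Theta=[W,H],\qquad S=\Theta^T\Theta,\qquad\Lambda=\begin{bmatrix}\lambda_WI&G\\G^T&\lambda_HI\end{bmatrix}.$$

Then $\Theta^+=\Theta(I-\eta\Lambda)$. Let $s=\psi(x)=(S,b)$, where $b$ is omitted for CE. The objective is a convex function of $s$, and $s$ evolves by the analytic map

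$$\Phi(S,b)=\big((I-\eta\Lambda)S(I-\eta\Lambda),\ b-\eta G\mathbf 1\big).$$

**Lemma 6** *Generically, gradient descent converges to a global minimizer.*

*Proof.* We adapt the strict saddle argument of [20, 21]. The set $\Omega=\{F<F_0\}$ is bounded. For small $\eta$, we therefore have $F(Tx)\le F(x)-\frac\eta2\|\nabla F(x)\|^2$ and $DT\succeq I/2$ on $\Omega$. For an analytic objective, bounded iterates with this decrease converge to a critical point [1]. Since $DT$ is nonsingular, the initial points whose limit has a negative Hessian eigenvalue form a null set [10].

At a critical point, $HG^T=-\lambda_WW$ and $WG=-\lambda_HH$. We claim that $W\mathbf 1=0$. For CE this follows from $G^T\mathbf 1=0$. For MSE, $G\mathbf 1=0$ gives $H\mathbf 1=0$ and $b=\mathbf 1/K$, and hence $(\lambda_WI+HH^T/N)W\mathbf 1=0$.

Thus $\operatorname{rank}\Theta<d$, and some unit vector $u$ has $u^T\Theta=0$. The second derivative of $F$ along $uz^T$ is $z^T\Lambda z$. If the Hessian is positive semidefinite, then $\Lambda\succeq0$. Convexity in $s$ and $\Theta\Lambda=0$ then give $F(x')-F(x)\ge\frac12\langle\Lambda,S'\rangle\ge0$ for every $x'$. ∎

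**Coordinates.** Let $v=\mathbf 1/\sqrt K$, and let $[V,v]$ be orthogonal. Mix $H_1,\dots,H_n$ by an orthogonal $n\times n$ matrix to obtain $[H',R]$, where $H'=n^{-1/2}\sum_iH_i$. Put

$$A=WV,\qquad a=Wv,\qquad M=H'V,\qquad m=H'v.$$

Then $\Sigma_W=RR^T/N$, $\Sigma_B=MM^T/N$, and $\bar H=MV^T/\sqrt n$.

By [16, Propositions 1 and 3], the minimizers are exactly the points

$$A=wU,\quad M=\mu U,\quad U^TU=I_{K-1},\quad a=m=0,\quad R=0,\quad b=\mathbf 1/K.$$

Here $\mu/w=\sqrt{\lambda_W/\lambda_H}$, and $w\mu$ equals $\sqrt n(1-\tau)$ for MSE and $\sqrt nK\chi$ for CE. The minimizers form one $O(d)$-orbit and have a common image $s^*$. Near them,

$$\mathcal{NC}_1=\tfrac1K\|(M^TM)^{-1}M^TR\|^2\asymp\|M^TR\|^2.$$

Write $G$ in these coordinates, with rows $(A,a)$ and columns $(M,m,R)$, as

$$G=\begin{bmatrix}G_M&r&G_R\\G_M'&r'&G_R'\end{bmatrix}.$$

At $s^*$ we have $G_M=-gI$, and the other blocks vanish. For CE, the second row is identically zero and $G$ does not depend on $a$. For MSE, with $(\beta,\beta_0)=[V,v]^T(b-\mathbf 1/K)$,

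$$NG=\begin{bmatrix}A^TM-\sqrt nI&A^Tm+\sqrt N\beta&A^TR\\a^TM&a^Tm+\sqrt N\beta_0&a^TR\end{bmatrix}.$$

The updates include

$$\begin{aligned}A^+&=(1-\eta\lambda_W)A-\eta(MG_M^T+mr^T+RG_R^T),\\ M^+&=(1-\eta\lambda_H)M-\eta(AG_M+aG_M'),\\ m^+&=(1-\eta\lambda_H)m-\eta(Ar+ar'),\\ R^+&=(1-\eta\lambda_H)R-\eta(AG_R+aG_R').\end{aligned}\tag{7}$$

**The Hessian.** At a minimizer $x^*$, the Hessian form is

$$\|\sqrt{\lambda_W}\,\delta A-\sqrt{\lambda_H}\,\delta M\|^2+\lambda_W\|\delta a\|^2+\lambda_H\big(\|\delta m\|^2+\|\delta R\|^2\big)+\mathcal Q,$$

where $\mathcal Q$ is the curvature of the data term in the logits. Perturbations of $\Theta$ orthogonal to $U$ form an invariant subspace. It has eigenvalues $0,\lambda_H,\lambda_W,\lambda_W+\lambda_H$, and $D\psi$ vanishes on it.

We call the remaining perturbations *in-plane*. They consist of $\delta b$ and $\delta\Theta=U[\hat A,\hat a,\hat M,\hat m,\hat R]$. Put $\Xi=\sqrt{\lambda_W}\hat A^T+\sqrt{\lambda_H}\hat M$. For MSE, $w^2/N=\chi\lambda_H$, so

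$$\mathcal Q=\chi\|\Xi\|^2+\chi\lambda_W\|\hat a\|^2+\chi\lambda_H\|\hat R\|^2+\|\sqrt{\chi\lambda_H}\,\hat m+\delta\beta\|^2+\delta\beta_0^2.$$

The in-plane eigenvalues for MSE are therefore as follows.

- Symmetric $(\hat A,\hat M)$ give the eigenvalues of $Q$.
- Antisymmetric $(\hat A,\hat M)$ give $(1+\chi)(\lambda_W+\lambda_H)$ and $0$. The kernel consists of rotations, on which $D\psi$ vanishes.
- The blocks $\hat a$, $\hat R$, and $\delta\beta_0$ give $(1+\chi)\lambda_W$, $(1+\chi)\lambda_H$, and $1$.
- The pair $(\hat m,\delta\beta)$ gives $\nu$ and $\lambda_H/\nu$.

For CE, each wrong class has probability $p=\tau/K$, and $pw^2/N=\chi\lambda_H$. On $z\perp\mathbf 1$, the softmax Hessian of class $k$ has the form $p(\|z\|^2+K(1-\tau)z_k^2)$. Hence

$$\mathcal Q=\chi\sum_{j=1}^n\big(\|Z_j\|^2+K(1-\tau)\|\operatorname{diag}Z_j\|^2\big),\tag{8}$$

where $Z_1=V(\Xi V^T+\sqrt{\lambda_H}\hat mv^T)$ and $[Z_2,\dots,Z_n]=\sqrt{\lambda_H}V\hat R$. The block $\hat a$ has eigenvalue $\lambda_W$. Dropping the diagonal terms decreases the form and keeps its kernel, so all other nonzero in-plane eigenvalues are at least $\sigma$.

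If $K\ge4$, there is a symmetric $Z\ne0$ such that $VZV^T$ has zero diagonal. Each eigenvector $\xi$ of $Q$ then gives a CE eigenvector $(\hat A,\hat M)=(\xi_1Z,\xi_2Z)$ with the same eigenvalue. For MSE, any traceless symmetric $Z\neq 0$ serves.

We record three consequences of

$$\xi^TQ\xi=(\sqrt{\lambda_W}\xi_1-\sqrt{\lambda_H}\xi_2)^2+\chi(\sqrt{\lambda_W}\xi_1+\sqrt{\lambda_H}\xi_2)^2.$$

- **(Q1)** We have $\sigma\le\theta<4\lambda_H$, by testing $\widetilde Q$ on $(\sqrt{\lambda_H},-\sqrt{\lambda_W},0)$. If $\chi\ge1$, then $\sigma\ge2\lambda_H$.
- **(Q2)** We have $\sigma\le(1+\chi)\lambda_H$. If $\chi\ne1$, this is strict and every eigenvector of $Q$ has $\xi_1\ne0$.
- **(Q3)** If an eigenvector of $Q$ has $\sqrt{\lambda_W}\xi_1+\sqrt{\lambda_H}\xi_2=0$, then $\lambda_W=\lambda_H$ and its eigenvalue is $2\lambda_H$.

**The linearized Gram map.** Let $\mathcal L=D\Phi(s^*)$, and let $\Pi$ be the orthogonal projection onto $\ker S^*$. The range of $D\psi(x^*)$ is $\mathcal T=\{(\delta S,\delta b):\Pi\,\delta S\,\Pi=0\}$. Since $\mathcal L\,D\psi=D\psi\,(I-\eta\nabla^2F)$, the eigenvalues of $\mathcal L$ on $\mathcal T$ are $1-\eta\kappa$, where $\kappa$ is a nonzero in-plane eigenvalue.

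On the quotient by $\mathcal T$, the map $\mathcal L$ multiplies $\Pi\,\delta S\,\Pi$ on both sides by $I-\eta\Lambda^*$. On $\ker S^*$, the matrix $\Lambda^*$ has eigenvalue $\lambda_H$ on the $(m,R)$ coordinates, and otherwise $\lambda_W$ or $\lambda_W+\lambda_H$. So the spectrum of $\mathcal L$ lies in $(0,1)$. Its spectral radius is $\exp(-\alpha_0)$, where

$$\alpha_0=\min\{e(\sigma),e(\nu)\}\ \text{ for MSE},\qquad\alpha_0=\min\{e(\sigma),e(\lambda_W),2e_H\}\ \text{ for CE}.$$

By (6), $\operatorname{rate}(s-s^*)\ge\alpha_0$ whenever the iterates converge to a minimizer. As $\|\nabla F\|^2$ is a smooth function of $s$, the iterates then converge exponentially too.

**Lemma 7** *Let $\varphi$ be analytic near $s^*$, with $\varphi(s^*)=0$. Put $\alpha_\varphi=\operatorname{rate}(D\varphi(s^*)\mathcal L^t)$. Let $\kappa_\varphi$ be the least Hessian eigenvalue with an eigenvector on which $D(\varphi\circ\psi)$ is nonzero, and put $e(\kappa_\varphi)=\infty$ if there is none. Generically, $\varphi(s^t)$ has the exact rate $\alpha$ of Lemma 5, and:*

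*(i) $\alpha\le\alpha_\varphi\le e(\kappa_\varphi)$.*

*(ii) If $\varphi$ does not depend on the Gram block of $(m,R)$, then $\alpha\ge\min\{e(\kappa_\varphi),\ e_H+e(\lambda_W),\ 2\alpha_0\}$.*

*Proof.* Cover the minimizers by finitely many balls from Lemma 5. They have the same $\alpha$ by $O(d)$-invariance. Almost every trajectory enters one of them, by Lemma 6. Preimages of null sets under $T|_\Omega$ are null, so the first claim follows.

(i) Take a unit vector $u\perp U$. The Gram matrix of $\Theta^*+\epsilon uz^T$ is $S^*+\epsilon^2zz^T$. So $2D\varphi\,\mathcal L^t(zz^T)$ is a second derivative of $f_t$. The matrices $zz^T$ span all symmetric matrices, and the directions $\delta b$ give first derivatives. Lemma 5 yields $\alpha\le\alpha_\varphi$. Evaluation on an eigenvector gives the second inequality.

(ii) We have $\delta s^+=\mathcal L\,\delta s+O(\|\delta s\|^2)$ and $\varphi=D\varphi\,\delta s+O(\|\delta s\|^2)$. Variation of constants gives $\alpha\ge\min\{\alpha_\varphi,2\alpha_0\}$. Let $\mathcal T_0$ consist of the $\delta S$ supported on the Gram block of $(m,R)$. It is $\mathcal L$-invariant, because $G$ does not depend on that block, and $D\varphi$ vanishes on it. On $\mathcal T$, the sequence $D\varphi\,\mathcal L^t$ has rate $e(\kappa_\varphi)$. On the quotient by $\mathcal T+\mathcal T_0$, the eigenvalues of $\mathcal L$ are at most $(1-\eta\lambda_H)(1-\eta\lambda_W)$. Hence $\alpha_\varphi\ge\min\{e(\kappa_\varphi),e_H+e(\lambda_W)\}$. ∎

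### C. Proofs of Theorems 1 and 2 and Corollary 3

Fix a trajectory that is generic for the finitely many functions used below, and let $x^*$ be its limit.

**Step 1: The optimality gap.** We have

$$F-F^*=\tfrac12\langle\Lambda^*,S\rangle+O(\|\delta s\|^2)=O(\|\Theta\Pi\|^2+\|\delta s\|^2).$$

Also $(\Theta\Pi)^+=\Theta\Pi(I-\eta\Lambda^*)+O(\|\delta s\|)$. By (6), $\operatorname{rate}(F-F^*)\ge2\min\{e_H,\alpha_0\}$.

Along a unit Hessian eigenvector with eigenvalue $\kappa>0$, the second derivative of $F\circ T^t$ is $\kappa(1-\eta\kappa)^{2t}$. Lemma 5 gives the reverse bound, with $\kappa\in\{\sigma,\nu\}$ for MSE and $\kappa\in\{\sigma,\lambda_H\}$ for CE.

**Step 2: The variance.** For both losses, $G_R$ vanishes whenever $A^TR=0$. Thus

$$G_R=\mathcal C(A^TR)+o(\|A^TR\|),$$

where $\mathcal C$ is self-adjoint. By the formulas for $\mathcal Q$, the least eigenvalue of $w^2\mathcal C$ is $\chi\lambda_H$. Now (6) and (7) give $\operatorname{rate}(R)\ge e_H$.

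The map $\mathcal L$ multiplies the coordinates $R^TR$ and $m^TR$ by $(1-\eta\lambda_H)^2$. Lemma 7(i) therefore yields

$$\operatorname{rate}(\operatorname{tr}\Sigma_W)=2e_H,\qquad\operatorname{rate}(m^TR)\le2e_H.\tag{9}$$

**Step 3: The rate of $r$.** For MSE, each of the pairs $(m,b-\mathbf 1/K)$ and $(a,\beta_0)$ satisfies a homogeneous linear recursion. Its coefficients converge exponentially to the corresponding block of $I-\eta\nabla^2F(x^*)$. Since $\nu<\lambda_H<1$, the two pairs have rates at least $e(\nu)$ and $e_H$, respectively. A $\nu$-eigenvector in the $(\hat m,\delta\beta)$ block has $\delta\beta\ne0$, and $\beta^+-\beta=-\eta\sqrt Nr$, so it has $\delta r\ne0$. By Lemma 7(i),

$$\operatorname{rate}(r)=e(\nu),\qquad\operatorname{rate}(a)\ge e_H\qquad\text{for MSE}.\tag{10}$$

For CE with $\chi>1$, we show that

$$\operatorname{rate}(r)\ge\min\{e(\theta),e_H+e(\lambda_W)\},\quad\text{and}\quad\operatorname{rate}(r)\le e(\theta)\ \text{ if }\lambda_W>\lambda_H.\tag{11}$$

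For $u\perp\mathbf 1$, put $S_u=P\operatorname{Diag}(u)P/\sqrt{1-2/K}$. Then $\|S_u\|=\|u\|$ and $\operatorname{diag}S_u=\sqrt{1-2/K}\,u$. Let $\mathcal N$ consist of the perturbations

$$(V\hat AV^T,V\hat MV^T,V\hat m)=(S_{u_1},S_{u_2},u_3),\qquad u_1,u_2,u_3\perp\mathbf 1.$$

By (8), the Hessian form on $\mathcal N$ is $\widetilde Q\otimes I$. On $\mathcal N$, the matrix $Z_1$ has zero trace. On $\mathcal N^\perp$, it has constant diagonal and $Z_1v=0$. So the Hessian has no cross terms between these two spaces. Moreover,

$$\delta r\propto V^T\big(Z_1+K(1-\tau)\operatorname{Diag}(\operatorname{diag}Z_1)\big)v$$

vanishes on $\mathcal N^\perp$. Hence $\kappa_r\ge\theta$.

The Gram matrix of $(A,M,m,R)$ evolves independently of $a$. For this subsystem, $\alpha_0=2e_H$ by (Q1), and $4e_H>e(\theta)$. Lemma 7(ii), applied to the subsystem, gives the first part of (11).

For the second part, suppose that $\delta r=0$ on the eigenvectors $\xi\otimes u$, where $\widetilde Q\xi=\theta\xi$. The $m$-component of the eigenvalue equation reads $\theta\xi_3=\lambda_H\xi_3$, so $\xi_3=0$ by (Q1). The third row of $\widetilde Q$ then gives $\zeta^T\xi=0$. So $(\xi_1,\xi_2)$ is an eigenvector as in (Q3), which forces $\lambda_W=\lambda_H$. If $\lambda_W>\lambda_H$, we thus have $\kappa_r=\theta$, and Lemma 7(i) applies.

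**Step 4: The metric $\mathcal{NC}_1$.** Put $X=(X_1,X_2)=(A^TR,M^TR)$ and $y=m^TR$. Let $\varepsilon=\|a\|$ for MSE and $\varepsilon=0$ for CE. In (7), update $R$ first and the other factor second. This gives

$$X^+=\mathcal BX-\eta(1-\eta\lambda_H)\,(ry,\,0)+o(\|X\|)+O(\varepsilon^2\|R\|),\tag{12}$$

$$y^+=(1-\eta\lambda_H)^2y+O(\|X\|+\varepsilon\|R\|),\tag{13}$$

where

$$\mathcal B=\begin{bmatrix}1-\eta\lambda_W&\eta g\\\eta g&1-\eta\lambda_H\end{bmatrix}\begin{bmatrix}1-\eta\lambda_H-\eta w^2\mathcal C&0\\-\eta w\mu\,\mathcal C&1-\eta\lambda_H\end{bmatrix}.$$

All terms of (12) other than $\mathcal BX$ are of second order in $\delta s$. So $\mathcal L$ acts on the coordinates $X$ by $\mathcal B$.

On an eigenspace of $w^2\mathcal C$ with eigenvalue $\kappa$, the operator $\mathcal B$ has the eigenvector $(w,\mu)$ with eigenvalue $1-\eta(\lambda_H+\kappa)$. By the determinant, its other eigenvalue is $(1-\eta\lambda_H)(1-\eta\lambda_W-\eta\lambda_H)$. Define

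$$\alpha_1=e((1+\chi)\lambda_H),\qquad\alpha_2=e_H+e(\lambda_W+\lambda_H),\qquad\alpha_3=2e_H+\operatorname{rate}(r).$$

We claim that

$$\operatorname{rate}(M^TR)=\min\{\alpha_1,\alpha_2,\alpha_3\}.\tag{14}$$

For MSE, (10) shows that $\varepsilon^2\|R\|$ has rate at least $3e_H>\alpha_3$. For CE this term is zero. Applying (6) to (13) and (12), we obtain

$$\operatorname{rate}(y)\ge\min\{2e_H,\operatorname{rate}(X)\},\qquad\operatorname{rate}(X)\ge\min\{\alpha_1,\alpha_2,\alpha_3,\operatorname{rate}(r)+\operatorname{rate}(X)\}.$$

Since $\operatorname{rate}(r)>0$, this proves "$\ge$" in (14).

For the reverse bound, the eigenvector $(w,\mu)$ and Lemma 7(i) give $\operatorname{rate}(X_2)\le\alpha_1$. If $\chi<1$, then $\alpha_1<2e_H<\min\{\alpha_2,\alpha_3\}$, and (14) follows. If $\chi\ge1$, then $w\mu\,\mathcal C\succeq gI$, so

$$\mathcal B_{21}=\eta\big(g(1-\eta\lambda_H)-w\mu\,\mathcal C\big)$$

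is invertible. Solving the second row of (12) for $X_1$ gives

$$\|X\|=O(\|X_2\|+\|X_2^+\|+\varepsilon^2\|R\|).\tag{15}$$

The same bound, without the last term, holds for the linear recursion $X^+=\mathcal BX$. Therefore $\alpha_{X_2}=\min\{\alpha_1,\alpha_2\}$, and $\operatorname{rate}(X_2)\le\alpha_2$ by Lemma 7(i).

Finally, suppose that $\operatorname{rate}(X_2)>\alpha_3$. Then $\operatorname{rate}(X)>\alpha_3$ by (15), and $\operatorname{rate}(ry)>\alpha_3$ by the first row of (12). But $\|ry\|=\|r\|\|y\|$, and both factors have exact rates. So $\operatorname{rate}(y)>2e_H$, which contradicts (9). This proves (14).

For MSE, $\alpha_3=2e_H+e(\nu)<\alpha_2$, which gives the stated formula. For CE with $\chi<1$, both (14) and the stated minimum equal $\alpha_1$. For CE with $\chi>1$, (11) gives

$$\min\{\alpha_2,\alpha_3\}=\min\{\alpha_2,2e_H+e(\theta)\}.$$

Here we used $3e_H+e(\lambda_W)>\alpha_2$, and also $2e_H+e(\theta)>\alpha_2$ when $\lambda_W=\lambda_H$.

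**Step 5: The metrics $\mathcal{NC}_2$ and $\mathcal{NC}_3$.** Let $\varphi_2,\varphi_3$ be the matrices inside the two norms. They are analytic functions of the Gram matrix of $(A,a,M)$. A perturbation $(\hat A,\hat M)=(\xi_1Z,\xi_2Z)$ with $Z$ symmetric gives

$$\delta(A^TA)=2w\xi_1Z,\qquad\delta(A^TM)=(\mu\xi_1+w\xi_2)Z.\tag{16}$$

If $Z$ is not a multiple of $I$, then $D\varphi_2\ne0$ on it when $\xi_1\ne0$. Likewise $D\varphi_3\ne0$ on it when $\sqrt{\lambda_W}\xi_1+\sqrt{\lambda_H}\xi_2\ne0$.

For CE, both differentials are nonzero on the block $\hat a$. With (Q2) and (Q3), this gives $\kappa_{\varphi_2}=\kappa_{\varphi_3}=\min\{\sigma,\lambda_W\}$. Since $4e_H>e(\sigma)$, the two bounds in Lemma 7 coincide. This completes the proof of Theorem 2.

For MSE, $\kappa_{\varphi_2},\kappa_{\varphi_3}\ge\sigma$. Lemma 7(ii) shows that both rates are at least $\min\{e(\sigma),2e(\nu)\}$. If $e(\sigma)\le2e(\nu)$, then $\sigma<2\lambda_H$. In that case (Q1)–(Q3) and Lemma 7(i) give equality.

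It remains to treat $2e(\nu)<e(\sigma)$. Put $\rho=1-\eta\nu$. In Step 3, the coefficients of the recursion for $(m,b-\mathbf 1/K)$ converge exponentially to a positive definite matrix of norm $\rho$. So $\rho^{-t}(m^t,b^t-\mathbf 1/K)$ converges exponentially to a vector in its top eigenspace. This limit is nonzero by (10). Therefore

$$m^t=\rho^t(Uz+o(1)),\qquad r^t=\rho^t(cz+o(1)),\qquad z\ne0,\ c\ne0.$$

Let $E^t$ be the Gram matrix of $(A^t,M^t)$ minus its limit. Let $\iota(\xi)$ be the first-order change of this Gram matrix under $(\hat A,\hat M)=(\xi_1zz^T,\xi_2zz^T)$. In (7), $G_M$ depends only on $A^TM$. The terms $RG_R^T$ and $aG_M'$ have rate at least $2e_H>2e(\nu)$. Hence

$$E^{t+1}=\mathcal L_1E^t+O(\|E^t\|^2)+\rho^{2t}\big(\iota(-\eta c,0)+o(1)\big).$$

Here $\mathcal L_1$ is the restriction of $\mathcal L$ to this Gram block. Its spectral radius is less than $\rho^2$, and $\mathcal L_1\iota(\xi)=\iota((I-\eta Q)\xi)$. It follows that $\rho^{-2t}E^t\to\iota(\xi)$, where

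$$(Q-\nu'I)\xi=(-c,0)^T,\qquad\nu'=\frac{1-\rho^2}\eta<\min\{\sigma,2\lambda_H\}.$$

Up to a common nonzero factor, $\xi=\big((1+\chi)\lambda_H-\nu',\,(1-\chi)g\big)$. Thus $\xi_1\ne0$ by (Q2), and

$$\sqrt{\lambda_W}\xi_1+\sqrt{\lambda_H}\xi_2=\sqrt{\lambda_W}\,(2\lambda_H-\nu')\ne0.$$

Since $K\ge3$, the matrix $zz^T$ is not a multiple of $I_{K-1}$. By (16), the traceless parts of $A^TA$ and $A^TM$ have size $\asymp\rho^{2t}$. They bound $\mathcal{NC}_2$ and $\mathcal{NC}_3$ from below up to constants, so both rates equal $2e(\nu)$. This proves Theorem 1. ∎

**Proof of Corollary 3.** For (i), every entry of the minimum for $\mathcal{NC}_1$ exceeds $e_H$. Every entry also exceeds the rate of $\mathcal{NC}_2$, by (Q1), (Q2), and (4). For MSE with $\chi=1$, this uses $e(2\lambda_H)>2e(\nu)$.

For (ii), use $\sigma\ge2\lambda_H$ and $2\nu>\lambda_H$.

For (iii), $e((1+\chi)\lambda_H)\ge e_H+e(2\lambda_H)\ge3e_H$. So the limit for MSE is $2+e(\nu)/e_H$, and (4) applies. For CE with equal penalties, $\theta\ge2\lambda$, so the second entry of the minimum is the smallest. ∎

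### D. Proof of Theorem 4

**The minimizers.** Mix the samples as in Appendix B, so that $Y=[\sqrt nI_K,0]$. Write $W_l\cdots W_1=[H_l',R_l]$, and split

$$W_l=\begin{bmatrix}A_l&B_l\\C_l&D_l\end{bmatrix},\qquad A_l\in\mathbb R^{K\times K}.$$

The matrix $W_L$ has only the first block row.

We recall the description of the minimizers; see [4, 5]. If $s_i$ are the singular values of the product, then

$$F\ge\sum_{i=1}^K\Big[\frac{(s_i-\sqrt n)^2}{2N}+\frac{\lambda L}2s_i^{2/L}\Big].$$

For small $\lambda$, each summand has a unique minimizer $w^L$. It tends to $\sqrt n$ as $\lambda\to0$, and $(\sqrt n-w^L)w^{L-2}=N\lambda$. The minimizers of $F$ are the balanced factorizations of $[w^LI,0]$. They form the $O(d)^{L-1}$-orbit of the point $x^*$ with $A_l=wI$ and all other blocks zero.

Take $\lambda$ so small that $\chi:=w^{2L-2}/(N\lambda)\ge2$. Let $\delta A_l^{\rm s}$ and $\delta A_l^{\rm a}$ be the symmetric and antisymmetric parts of $\delta A_l$. Expanding the product shows that the Hessian form at $x^*$ is $\lambda$ times

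$$(\chi-1)\Big\|\sum_l\delta A_l^{\rm s}\Big\|^2+2\sum_l\|\delta A_l^{\rm s}\|^2+(\chi+1)\Big\|\sum_l\delta A_l^{\rm a}\Big\|^2+(1+\chi)\|B_1\|^2+\sum_{l<L}\big(\|B_{l+1}-C_l^T\|^2+\|D_l\|^2\big).$$

Its kernel is the tangent space of the orbit, and its least nonzero eigenvalue is $\lambda$.

**Reduction to the stable manifold.** The strong stable manifold theorem (see [3] for the analytic case) gives an invariant analytic manifold $\mathcal S$ through $x^*$, tangent to the normal space of the orbit. It consists of the nearby points that converge to $x^*$ exponentially, and on it $\operatorname{rate}(x-x^*)\ge e(\lambda)$.

After shrinking $\mathcal S$, the action $O(d)^{L-1}\times\mathcal S\to\{\text{parameters}\}$ is a submersion onto a neighborhood of the orbit. So a group-invariant Borel set that is null in $\mathcal S$ is null in that neighborhood. Preimages of null sets under $T$ are null within the sublevel set, as before. It therefore suffices to find the rates $\alpha$ of Lemma 5 for $T|_{\mathcal S}$.

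We have $\operatorname{tr}\Sigma_W^{(l)}=\|R_l\|^2/N$ and $\mathcal{NC}_1^{(l)}\asymp\|V^TH_l'^TR_l\|^2$. Put $\alpha_*=e(\lambda)+e(2\lambda)$.

**Lower bounds on the rates.** Let $u$ collect all blocks $B_l,C_l$. The two sign changes $u\mapsto-u$ and $(B_1,D_1)\mapsto-(B_1,D_1)$ preserve $F$, so they commute with $T$.

By the first symmetry, $u^+=\mathcal Bu+O(\|x-x^*\|\|u\|)$. Here $\mathcal B$ is symmetric, with eigenvalues $1$, $1-2\eta\lambda$, and $1-\eta(1+\chi)\lambda$. The component of $u$ with eigenvalue $1$ tends to zero, so it is minus the tail sum of the remainders. Applying (6) to the other components gives

$$\operatorname{rate}(u)\ge\min\{e(2\lambda),\operatorname{rate}(u)+e(\lambda)\}.$$

Hence $\operatorname{rate}(u)\ge e(2\lambda)$.

An analytic function that is odd under both symmetries is $O(\|B_1\|+\|u\|\|D_1\|)$, by its Taylor series. The same reasoning gives

$$B_1^+=(1-\eta(1+\chi)\lambda)B_1+o(\|B_1\|)+O(\|u\|\|D_1\|).$$

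Thus $\operatorname{rate}(B_1)\ge\alpha_*$, and every such odd function has rate at least $\alpha_*$. This covers $H_l'^TR_l$ and the top block of $R_l$. The bottom blocks satisfy

$$R_1^{\rm bot}=D_1,\qquad R_l^{\rm bot}=C_lR_{l-1}^{\rm top}+D_lR_{l-1}^{\rm bot}.$$

By induction, $\operatorname{rate}(R_l)\ge\min\{l\,e(\lambda),\alpha_*\}$.

**Upper bounds on the rates.** Start from $A_l=wI$, $u=0$, and small blocks $D_l$ with $D_{L-1}\cdots D_1\ne0$. Only the $D_l$ move, and $D_l^+=(1-\eta\lambda)D_l$. This trajectory lies in $\mathcal S$, and on it $R_l$ has rate $l\,e(\lambda)$. By Lemma 5, the generic rate of $R_l$ is at most $l\,e(\lambda)$.

Next choose $B,D$ with $V^TBD\ne0$. Take an analytic curve $x(\epsilon)$ in $\mathcal S$ through $x^*$ whose tangent has $B_2=B$, $C_1=-B^T$, $D_1=D$, and no other components. At time $t$, the first-order terms are

$$B_2=-C_1^T=\epsilon(1-2\eta\lambda)^tB,\qquad D_1=\epsilon(1-\eta\lambda)^tD.$$

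Put $\rho=\exp(-\alpha_*)$, and write $wB_1^t=\epsilon^2J^t+O(\epsilon^3)$. For $l\ge2$,

$$R_l^{\rm top}=\epsilon^2w^{l-2}(J^t+\rho^tBD)+O(\epsilon^3),\qquad R_l^{\rm bot}=O(\epsilon^3).$$

The update of $B_1$ therefore gives

$$J^{t+1}=(1-\eta\lambda)J^t-\eta\lambda\chi\,(J^t+\rho^tBD).$$

Since $1-\eta(1+\chi)\lambda<\rho$, we obtain

$$\rho^{-t}J^t\to kBD,\qquad k=-\frac{\chi}{\chi-2+2\eta\lambda}<-1.$$

Consider the $\epsilon^2$-coefficient of $V^TH_l'^TR_l$, divided by $\rho^t$. It tends to $(k-1)V^TBD$ for $l=1$, and to $w^{2l-2}(k+1)V^TBD$ for $l\ge2$. Both limits are nonzero. By Lemma 5, the generic rate of $V^TH_l'^TR_l$ is at most $\alpha_*$. Since $H_l'$ is bounded, the same holds for $R_l$. The upper and lower bounds agree, which proves Theorem 4. ∎
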